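# ReLU Regression: NP-Hardness by Counting Inactive Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU regression asks for the least-squares fit of one rectified linear unit to given data. Dey, Wang and Xie proved that it is NP-hard. We prove their theorem by a counting argument. The reduction is from exact cover by 3-sets and has one sample for each set and one for each element. Its analysis rests on the fact that numbers with sum zero cannot all be positive. It needs no gadget to make the weights binary and no error estimates. The same construction gives hardness when every threshold is 0 and every response is 1. We also give a short proof of the $n$-approximation guarantee of Dey, Wang and Xie.

## 1 Introduction

Linear least squares can be solved in polynomial time. Passing the prediction through a single rectifier makes the problem non-convex, and gives the smallest example of training a ReLU network.

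We use the formulation of Dey, Wang and Xie [3]. The data are $n$ rational samples $(X_i,Y_i,t_i)$, each consisting of a feature vector $X_i\in\mathbb{R}^p$, a response $Y_i$ and a threshold $t_i<Y_i$. The problem is

$$
\min_{\beta\in\mathbb{R}^p} L(\beta),\qquad L(\beta)\triangleq\sum_{i=1}^n\big(\max\{t_i,X_i^\top\beta\}-Y_i\big)^2. \tag{ReLU-Regression}
$$

We call $X_i^\top\beta$ the *input* of sample $i$. The sample is *inactive* if its input is at most $t_i$. An inactive sample costs exactly $(Y_i-t_i)^2$, however far its input lies below the threshold.

The main theorem of [3] states that this problem is NP-hard. This note does three things. (1) It proves that theorem by counting inactive samples. (2) It extends the argument to constant responses, to other loss functions and to the model with an intercept. (3) It shortens the proof of the $n$-approximation guarantee in [3]. The proof in (1) does not depend on (2) or (3).

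**Literature.** The earlier hardness proofs known to us are of two kinds.

The first kind forces the weights to be binary. The reduction from subset sum in [3] is the shortest earlier proof we know. It gives each weight an auxiliary function made of two ReLU terms. One must locate the global minimizers of this non-convex function, and then treat binary and fractional weight vectors separately. The revised paper [4] proves the theorem with an intercept, again from subset sum.

The second kind encodes a combinatorial choice by the inactive samples and enforces its feasibility with penalties. Manurangsi and Reichman [10, Theorem 1] reduce from set cover; see also [7]. They use two dummy weights, a small parameter and repeated samples, and they estimate how far each penalized constraint can be violated. Froese, Hertrich and Niedermeier [5] and Myrisiotis [11] use more elaborate constructions, also with repetition and error estimates. These works obtain inapproximability and parameterized hardness results that we do not address.

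Our proof is closest to [10], from which we take the idea that a chosen set is an inactive sample. Exact covers are also an established tool for proving hardness of problems that count violated linear relations, as in Amaldi and Kann [1] and Arora, Babai, Stern and Sweedyk [2]. What we add is a choice of samples for which the penalties are unnecessary: the inactive samples form a cover for *every* $\beta$, because of a linear dependence among their inputs.

## 2 Main Theoretical Results

The first sentence of the following statement is Theorem 1 of [3]. The rest records what our reduction gives.

**Theorem 1.** *ReLU-Regression is NP-hard. More precisely, consider instances with all thresholds $0$, feature entries in $\{-1,0,1\}$ and responses in $\{1,\dots,p+1\}$. Given such an instance and an integer $q$, it is NP-hard to distinguish between the following cases:*

- *$L(\beta)=q$ for some $\beta$;*
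- *$L(\beta)\ge q+1$ for every $\beta$.*

The proof is in Section 3.1. Its only outside ingredient is the NP-completeness of exact cover by 3-sets. It never minimizes a quadratic function, shows that a weight is integral, or needs the minimum of $L$ to be attained. Since all the numbers are small, it gives strong NP-hardness, as the reduction in [10] does and a reduction from subset sum does not.

### 2.1 Other losses and intercepts

The proof uses the loss of an active sample only through two facts: it is nonnegative, and it vanishes at an exact fit. It therefore applies to other losses.

**Corollary 1.** *Fix any $\varphi:\mathbb{R}\to[0,\infty)$ with $\varphi(1)=0$ and $\varphi(x)=1$ for all $x\le0$. Minimizing $\sum_i\varphi(X_i^\top\beta)$ is NP-hard, even if each $X_i\in\{-1,0,1\}^p$ has at most three nonzero entries. In particular, ReLU-Regression is NP-hard when all thresholds are $0$ and all responses are $1$.*

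One further sample handles the model of [4], in which responses may have either sign.

**Corollary 2** ([4, Theorem 1]). *Minimizing $\sum_i(\max\{0,X_i^\top\beta+b\}-Y_i)^2$ over $(\beta,b)\in\mathbb{R}^p\times\mathbb{R}$ is NP-hard.*

Both corollaries are proved in Section 3.2.

### 2.2 Approximation Algorithm

We recall Algorithm 2 of [3]. Put $w_i\triangleq(Y_i-t_i)^2$ and order the samples so that $w_1\le\dots\le w_n$. For $k=0,\dots,n$, define the convex function

$$
f_k(\beta)\triangleq\sum_{i\le k}\big(\max\{2Y_i-t_i,\,X_i^\top\beta\}-Y_i\big)^2+\sum_{i>k}(X_i^\top\beta-Y_i)^2 .
$$

The algorithm minimizes each $f_k$. It returns a minimizer $\hat\beta$ of the one whose minimum is smallest.

**Theorem 2** ([3, Theorem 3]). *The algorithm runs in polynomial time, and $L(\hat\beta)\le nL(\beta)$ for every $\beta\in\mathbb{R}^p$.*

The proof, in Section 3.3, chooses $k$ so that each of the $n$ terms of $f_k(\beta)$ is at most $L(\beta)$. The same way of splitting the samples appears in the algorithm of [5] for the maximum-norm loss.

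## 3 Proofs of main results

### 3.1 ReLU Regression is NP-hard

**Definition 1 (Exact cover by 3-sets).** Given a set $U$ of $3q$ elements and three-element subsets $S_1,\dots,S_p\subseteq U$, decide whether $q$ of the subsets cover $U$.

Such a cover contains each element exactly once and is called *exact*. The problem is NP-complete [6, problem SP2].

**Proof of Theorem 1.** Let $d_u$ be the number of sets containing $u$, and let $d=\max_u d_u$. Write $e_1,\dots,e_p$ for the unit vectors of $\mathbb{R}^p$. In polynomial time, form the following samples, all with threshold $0$.

| Sample | Feature vector | Response |
|---|---|---|
| one for each set $S_j$ | $e_j$ | $1$ |
| one for each element $u$ | $-\sum_{j:\,u\in S_j}e_j$ | $d-d_u+1$ |

Every response is at least $1$. Thus $t_i<Y_i$, and every inactive sample costs at least $1$.

- *If there is an exact cover, then $L(\beta)=q$ for some $\beta$.* Put $\beta_j=-d$ for the sets in the cover and $\beta_j=1$ for the others. Element $u$ has input $d-(d_u-1)$, which is its response. So the $q$ sets in the cover cost $1$ each, and all other samples cost $0$.

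- *If $L(\beta)<q+1$ for some $\beta$, then there is an exact cover.* At most $q$ samples are inactive. The input of an element and the inputs of the sets containing it sum to zero, so they are not all positive. Hence every element is inactive or lies in an inactive set. An inactive set accounts for three elements and an inactive element for only one. To account for all $3q$ elements, the inactive samples must therefore be $q$ sets that cover $U$. $\square$

### 3.2 Other losses and intercepts

**Proof of Corollary 1.** Exact cover by 3-sets remains NP-complete when every element lies in exactly three sets [8]. For these instances $d_u=d=3$, so every response above is $1$ and every feature vector has at most three nonzero entries. The two steps of Section 3.1 then use only that costs are nonnegative, that input $1$ costs $0$, and that a nonpositive input costs $1$. These are the assumptions on $\varphi$. For ReLU-Regression, take $\varphi(x)=(\max\{0,x\}-1)^2$. $\square$

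**Proof of Corollary 2.** Let $L(\beta,b)$ be the loss of the samples of Section 3.1 when $b$ is added to every input, and let $M$ be the sum of their responses. Borrowing a device from [4], add one sample with feature vector $0$ and a negative response, here $-M$. The objective becomes

$$
L(\beta,b)+(\max\{0,b\}+M)^2 .
$$

An exact cover gives the value $M^2+q$ at $b=0$. Suppose there is no exact cover. We show that the objective is always at least $M^2+q+1$.

- Let $b\le0$. The inputs of an element $u$ and of the sets containing it sum to $(d_u+1)b\le0$, so they are not all positive. The count in Section 3.1 gives $L(\beta,b)\ge q+1$, and the new sample costs $M^2$.

- Let $b>0$. Raising the intercept from $0$ to $b$ raises each prediction $a\ge0$ by some $\delta\in[0,b]$. For $Y>0$ we have $(a+\delta-Y)^2\ge(a-Y)^2-2bY$. Summing over the samples gives $L(\beta,b)\ge L(\beta,0)-2Mb\ge q+1-2Mb$, and the new sample costs at least $M^2+2Mb$. $\square$

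### 3.3 Approximation Algorithm

**Proof of Theorem 2.** Let $\ell_i(\beta)$ be the $i$-th term of $L(\beta)$. We first compare it with the $i$-th term of $f_k(\beta)$.

- For $i\le k$, that term equals $\max\{w_i,\ell_i(\beta)\}$. Indeed, if the input is at least $2Y_i-t_i$, the term is $\ell_i(\beta)\ge w_i$. Otherwise it is $w_i\ge\ell_i(\beta)$.
- For $i>k$, that term equals $\ell_i(\beta)$ if the sample is active. Otherwise it is at least $\ell_i(\beta)$, since $X_i^\top\beta\le t_i<Y_i$.

So $L\le f_k$ for every $k$. By the choice of $\hat\beta$, it follows that $L(\hat\beta)\le f_k(\beta)$ for all $k$ and $\beta$.

Now fix $\beta$, and let $k$ be the number of indices with $w_i\le L(\beta)$. Every sample $i>k$ is active, since otherwise it alone would cost $w_i>L(\beta)$. By the two comparisons, each of the $n$ terms of $f_k(\beta)$ is at most $L(\beta)$. Hence $L(\hat\beta)\le f_k(\beta)\le nL(\beta)$.

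For the running time, replace each term $i\le k$ of $f_k$ by $s_i^2$, where $s_i$ is a new variable subject to $s_i\ge Y_i-t_i$ and $s_i\ge X_i^\top\beta-Y_i$. Since $Y_i-t_i>0$, this turns the minimization of $f_k$ into an equivalent convex quadratic program. A rational convex quadratic program that is feasible and bounded below has an optimal solution computable in polynomial time [9]. The algorithm solves $n+1$ such programs. $\square$
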